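\documentclass[letterpaper,twocolumn]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Tr}[1]{\mathrm{Tr}[#1]}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\ketbra}[2]{\lvert#1\rangle\langle#2\rvert}
\newcommand{\pA}{p_{\mathrm{A}}}
\newcommand{\pB}{p_{\mathrm{B}}}
\newcommand{\kA}{k_{\mathrm{A}}}
\newcommand{\rF}{r_{\mathrm{F}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Optimal Robustness of Quantum Classification via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small change to the input of a quantum classifier can change its prediction. Weber, Liu, Li, Zhang and Zhao used quantum hypothesis testing to give a condition that rules this out. They proved it tight for binary classification and derived from it an optimal threshold on the fidelity between the clean and the perturbed state. We give a short, self-contained proof of these results, for pure and mixed states and any number of classes. The threshold, which is the laborious part of the original work, follows by adding two instances of one elementary inequality. No optimal test is constructed, no optimization problem is solved, and monotonicity of the fidelity is not used. A single instance of the same inequality gives the multiclass bound of Guan, Fang and Ying.
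\end{abstract}

\maketitle

\section{Introduction}

Quantum classifiers can be misled by small perturbations of their input, whether caused by noise or by an adversary~\cite{liu,lu}. A robustness certificate uses the outcome probabilities on a clean input to identify perturbations that cannot change the prediction. For classical randomized smoothing, Cohen, Rosenfeld and Kolter obtained tight certificates from hypothesis testing~\cite{cohen}. Weber, Liu, Li, Zhang and Zhao~\cite{weber} proved the quantum counterpart. Their result has three parts: a robustness condition in terms of quantum hypothesis testing (QHT), its tightness, and its closed form as a fidelity threshold.

Almost all of the work lies in the third part. In Supplementary Notes 1--3 of Ref.~\cite{weber}, the authors establish one-sided continuity of spectral projections and construct optimal tests of prescribed type-I error. They then diagonalize $\rho-t\sigma$ for pure states, solve for $t$, and solve the resulting inequality for the fidelity. Mixed states are treated afterwards by purification.

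Several other routes are now available. Guan, Fang and Ying~\cite{guan} proved a bound that agrees with this threshold in the binary case. They pass to outcome distributions by monotonicity of the fidelity and then use Lagrange multipliers; see also Ref.~\cite{zhang} and the review~\cite{review}. The range of an expectation value over a fidelity ball can be bounded by Gram determinants~\cite{interval} or computed by convex duality~\cite{reybellet}. The pure-state error trade-off, which goes back to Helstrom~\cite{helstrom}, is rederived in Lemma~11 of Ref.~\cite{regula}. One can also start from the sharp bound on the fidelity in terms of measurement statistics~\cite{fuchs}, apply it to two binary measurements, and compare the resulting angles. Each of these routes goes through an extremal bound on a probability or a distribution.

In this work we omit that step. We split a purification of the clean state into a multiple of a purification of the perturbed state and a remainder. If two outcomes change order, the triangle inequality forces the remainder to carry some weight on them. Their complements change order as well, and adding the two estimates gives exactly the optimal threshold. Pure and mixed states are handled together. The converse for pure states needs only two projections in a plane.

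`Results' states the theorems, numbered as in Ref.~\cite{weber}, and the inequality behind them. `Discussion' explains what has been simplified. All proofs are in `Methods'.

\section{Results}

\subsection{Preliminaries}

{\it Notation.} Throughout, $\sigma$ (benign) and $\rho$ (adversarial) are density operators on a Hilbert space of finite dimension $d$. We write $\|Z\|_2=\Tr{ZZ^\dagger}^{1/2}$ and $|Z|=\sqrt{Z^\dagger Z}$. The fidelity is
\begin{equation}
F=F(\rho,\sigma)=\big(\mathrm{Tr}\,|\sqrt{\rho}\sqrt{\sigma}|\big)^2 .
\end{equation}
For pure states it is the squared modulus of the overlap.

{\it Quantum hypothesis testing.} A \emph{test} is an operator $M$ with $0\le M\le\Id$. The smallest type-II error at level $\alpha\in[0,1]$ is
\begin{equation}\label{eq:beta}
\beta^*_\alpha(\sigma,\rho)=\min_{\substack{0\le M\le\Id\\ \Tr{M\sigma}\le\alpha}}\Tr{(\Id-M)\rho}.
\end{equation}
The feasible set is nonempty and compact, so the minimum is attained.

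{\it Quantum classifiers.} A classifier $\cA$ with $K\ge2$ classes applies a channel $\cE$, measures a POVM $\{\Pi_k\}$, and predicts the most probable outcome. Its scores on a state $\omega$ are
\begin{equation}
\y_k(\omega)=\Tr{\Lambda_k\omega},\qquad \Lambda_k=\cE^\dagger(\Pi_k),
\end{equation}
where $\Lambda_k\ge0$ and $\sum_k\Lambda_k=\Id$. Every POVM $\{\Lambda_k\}$ arises in this way, from the channel $\omega\mapsto\sum_k\Tr{\Lambda_k\omega}\ketbra{k}{k}$.

{\it Adversarial robustness.} Fix a class $\kA$ and numbers $0\le\pB<\pA\le1$. We call $\cA$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\y_{\kA}(\sigma)\ge\pA,\qquad \y_k(\sigma)\le\pB\quad(k\ne\kA).
\end{equation}
An admissible classifier is \emph{robust at} $\rho$ if $\y_{\kA}(\rho)>\y_k(\rho)$ for all $k\ne\kA$, so that $\cA(\rho)=\cA(\sigma)$. A tie counts as a failure, as it does in the tightness proof of Ref.~\cite{weber}.

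\subsection{Robustness condition from hypothesis testing}

\begin{thm}[QHT condition~\cite{weber}]\label{thm:qht}
Every admissible classifier is robust at $\rho$ if
\begin{equation}\label{eq:qht}
\beta^*_{1-\pA}(\sigma,\rho)+\beta^*_{\pB}(\sigma,\rho)>1 .
\end{equation}
\end{thm}

{\it Optimality.} The converse holds when the two probability bounds sum to one.

\begin{thm}[Tightness~\cite{weber}]\label{thm:tight}
If $\pA+\pB=1$ and \eqref{eq:qht} fails, then some admissible classifier is not robust at $\rho$.
\end{thm}

\subsection{Closed form robustness conditions}

The fidelity threshold is
\begin{equation}\label{eq:rF}
\rF=\tfrac12\Big(1+\sqrt{\pA\pB}+\sqrt{(1-\pA)(1-\pB)}\Big).
\end{equation}
Ref.~\cite{weber} writes it as $\frac12(1+\sqrt{g})$, where $g$ is the expanded square of the sum of the two roots in \eqref{eq:rF}. In terms of the positive numbers
\begin{equation}
u=\sqrt{\pA}-\sqrt{\pB},\qquad w=\sqrt{1-\pB}-\sqrt{1-\pA},
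\end{equation}
the definition reads
\begin{equation}\label{eq:uw}
4(1-\rF)=u^2+w^2 .
\end{equation}

{\it Pure states.} Here the threshold describes the QHT condition exactly.

\begin{lem}[Pure states~\cite{weber}]\label{lem:pure}
For pure $\sigma$ and $\rho$, condition \eqref{eq:qht} holds if and only if $F>\rF$. If also $\pA+\pB=1$, then $F>\rF$ is necessary and sufficient for every admissible classifier to be robust at $\rho$.
\end{lem}

{\it Mixed states.} The same threshold works in general.

\begin{thm}[Fidelity condition~\cite{weber}]\label{thm:fid}
For arbitrary $\sigma$ and $\rho$, the inequality $F>\rF$ implies \eqref{eq:qht}, and hence that every admissible classifier is robust at $\rho$. If $\pA+\pB=1$ and $d\ge2$, no smaller threshold guarantees robustness for all pairs of states.
\end{thm}

The last sentence is the sense in which Ref.~\cite{weber} proves necessity for mixed states. Necessity cannot hold for each mixed pair separately. For example, on a qubit with $\sigma=\Id/2$ and $\pA=1-\pB=0.9$, admissibility forces $\Lambda_{\kA}\ge0.8\,\Id$. This gives robustness everywhere, although every pure $\rho$ has $F=0.5<\rF=0.8$.

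The following inequality replaces the analysis of optimal tests.

\begin{lem}[Remainder inequality]\label{lem:key}
For any states $\sigma,\rho$ there is an operator $\Delta\ge0$ with $\Tr{\Delta}=1-F$ such that, whenever $P,Q\ge0$ and $\Tr{P\rho}\le\Tr{Q\rho}$,
\begin{equation}\label{eq:key}
\sqrt{\Tr{P\sigma}}-\sqrt{\Tr{Q\sigma}}\le\sqrt{2\,\Tr{(P+Q)\Delta}} .
\end{equation}
\end{lem}

{\it More than two classes.} Lemma~\ref{lem:key} also gives Lemma~1 of Guan, Fang and Ying~\cite{guan}, which is the first assertion below. Comparing their bound with Lemma~\ref{lem:pure} answers, in the negative, the question in Ref.~\cite{weber} of whether \eqref{eq:qht} is tight for $\pA+\pB<1$.

\begin{cor}\label{cor:multi}
Every admissible classifier is robust at $\rho$ if $F>1-u^2/2$. Consequently, whenever $\pA+\pB<1$ and $d\ge2$, there are pure states $\sigma,\rho$ for which \eqref{eq:qht} fails and yet every admissible classifier is robust at $\rho$.
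\end{cor}

\section{Discussion}

Theorems~\ref{thm:qht} and~\ref{thm:tight} follow almost directly from the definition of $\beta^*$, and our arguments for them are essentially those of Ref.~\cite{weber}. The only change is that a rescaling, rather than a Helstrom operator, produces the exact class probabilities in Theorem~\ref{thm:tight}.

The simplification concerns Lemma~\ref{lem:pure} and Theorem~\ref{thm:fid}. Supplementary Notes 1--3 of Ref.~\cite{weber} and the passage to mixed states are replaced by the chain \eqref{eq:chain}, the sum of \eqref{eq:first} and \eqref{eq:second}, and the identity \eqref{eq:trig}. The value of $\beta^*$ is never computed. The only imported facts are the polar decomposition of a matrix and the triangle inequality.

The ingredients are standard. Aligning purifications by a polar decomposition is the attainment half of Uhlmann's theorem~\cite{uhlmann}, and the length $\sqrt{1-F}$ of the remainder is the sine distance~\cite{rastegin}. What we add is the direct comparison \eqref{eq:key} of two outcomes, and the observation that its sum over a pair of tests and their complements is already sharp.

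The proof also shows where the QHT condition loses information. It treats the two tests as unrelated, whereas two outcomes of one measurement satisfy $P+Q\le\Id$. Using this relation in place of the complementary tests gives Corollary~\ref{cor:multi}. We have not revisited the auxiliary trace-distance bounds of Ref.~\cite{weber} or its applications to particular noise channels.

\section{Methods}

\subsection{Proof of Theorem~\ref{thm:qht}}

By \eqref{eq:beta}, with $P=\Id-M$ and $Q=M$ ranging over tests,
\begin{align}
\beta^*_{1-\pA}(\sigma,\rho)&=\min\{\Tr{P\rho}:\Tr{P\sigma}\ge\pA\},\label{eq:min}\\
1-\beta^*_{\pB}(\sigma,\rho)&=\max\{\Tr{Q\rho}:\Tr{Q\sigma}\le\pB\}.
\end{align}
Hence \eqref{eq:qht} fails if and only if there are tests $P,Q$ with
\begin{equation}\label{eq:cross}
\begin{gathered}
\Tr{P\sigma}\ge\pA,\qquad\Tr{Q\sigma}\le\pB,\\
\Tr{P\rho}\le\Tr{Q\rho}.
\end{gathered}
\end{equation}
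We call such a pair $(P,Q)$ \emph{crossing}. If an admissible classifier is not robust at $\rho$, then $(\Lambda_{\kA},\Lambda_k)$ is crossing for some $k\ne\kA$, so \eqref{eq:qht} fails.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tight}}

The two terms in \eqref{eq:qht} are now equal, so each is at most $1/2$. By \eqref{eq:min}, some test $P$ has $\Tr{P\sigma}\ge\pA$ and $\Tr{P\rho}\le1/2$. Scaling $P$ down, we may assume $\Tr{P\sigma}=\pA$. Assign $P$ to class $\kA$, assign $\Id-P$ to one other class, and assign $0$ to the rest. The first two scores on $\sigma$ are $\pA$ and $\pB$, so this classifier is admissible. On $\rho$, the second score is at least the first.\hfill$\square$

\subsection{Fidelity robustness condition}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\sqrt\rho\sqrt\sigma=U|\sqrt\rho\sqrt\sigma|$ with $U$ unitary, and put
\begin{equation}
X=\sqrt\sigma,\qquad Y=\sqrt F\sqrt\rho\,U,\qquad E=X-Y .
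\end{equation}
Then $XX^\dagger=\sigma$, $YY^\dagger=F\rho$ and $\Tr{Y^\dagger X}=F$. Therefore $\Delta=EE^\dagger$ has trace $1-2F+F=1-F$.

For $P\ge0$, consider the seminorm
\[
\|Z\|_P=\|\sqrt P Z\|_2=\Tr{PZZ^\dagger}^{1/2}.
\]
The hypothesis gives $\|Y\|_P\le\|Y\|_Q$. By the triangle inequality on each side,
\begin{equation}\label{eq:chain}
\|X\|_P-\|E\|_P\le\|Y\|_P\le\|Y\|_Q\le\|X\|_Q+\|E\|_Q .
\end{equation}
So the left side of \eqref{eq:key} is at most
\[
\|E\|_P+\|E\|_Q\le\sqrt{2\|E\|_P^2+2\|E\|_Q^2},
\]
and the last expression is the right side of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fid} and Lemma~\ref{lem:pure}]
{\it Sufficiency.} Suppose that \eqref{eq:qht} fails, and let $(P,Q)$ be crossing. Lemma~\ref{lem:key} applies both to $(P,Q)$ and to $(\Id-Q,\Id-P)$. By \eqref{eq:cross}, the left side of \eqref{eq:key} is at least $u>0$ for the first pair and at least $w>0$ for the second. Thus
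\begin{align}
u^2&\le2\,\Tr{(P+Q)\Delta},\label{eq:first}\\
w^2&\le2\,\Tr{(2\cdot\Id-P-Q)\Delta}.\label{eq:second}
\end{align}
Adding gives $u^2+w^2\le4(1-F)$, which by \eqref{eq:uw} is $F\le\rF$. So $F>\rF$ implies \eqref{eq:qht} for all states, and robustness follows from Theorem~\ref{thm:qht}.

{\it Necessity.} Let $\sigma,\rho$ be pure with $F\le\rF$. Since $\rF<1$, their state vectors span a plane. Choose phases and an orthonormal basis of that plane so that these vectors are $\ket{v_0}$ and $\ket{v_\theta}$, respectively, where
\[
\ket{v_t}=\cos t\,\ket0+\sin t\,\ket1,\qquad 0<\theta\le\pi/2 .
\]
Write $\pA=\cos^2a$ and $\pB=\cos^2b$ with $0\le a<b\le\pi/2$. Then $2F-1=\cos2\theta$ and $2\rF-1=\cos(b-a)$, so $2\theta\ge b-a$.

Let $P$ and $Q$ project onto $\ket{v_{-a}}$ and $\ket{v_b}$. Then $\Tr{P\sigma}=\pA$, $\Tr{Q\sigma}=\pB$, and
\begin{equation}\label{eq:trig}
\begin{aligned}
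\Tr{(Q-P)\rho}&=\cos^2(b-\theta)-\cos^2(a+\theta)\\
&=\sin(a+b)\sin(2\theta+a-b)\ge0,
\end{aligned}
\end{equation}
because both arguments of the sine lie in $[0,\pi]$. The pair is crossing, so \eqref{eq:qht} fails.

If $\pA+\pB=1$, Theorem~\ref{thm:tight} now gives an admissible classifier that is not robust at $\rho$. For $d\ge2$ there are pure states with $F=\rF$, so the threshold cannot be lowered.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
If an admissible classifier is not robust at $\rho$, then some pair $(\Lambda_{\kA},\Lambda_k)$ with $k\ne\kA$ is crossing. Since $\Lambda_{\kA}+\Lambda_k\le\Id$, inequality \eqref{eq:first} gives $u^2\le2(1-F)$. This proves the first assertion. If $\pA+\pB<1$, then
\[
w=\frac{\pA-\pB}{\sqrt{1-\pB}+\sqrt{1-\pA}}<\frac{\pA-\pB}{\sqrt{\pA}+\sqrt{\pB}}=u,
\]
so $\rF>1-u^2/2$ by \eqref{eq:uw}. Pure states with $F=\rF$ are therefore covered by the first assertion, and they violate \eqref{eq:qht} by Lemma~\ref{lem:pure}.
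\end{proof}

\end{document}
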